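\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Distributionally Robust\\
Nash Games via a Martingale Test Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Distributionally Robust Nash Equilibrium (DRNE) can be approximated by running
stochastic gradient descent-ascent on a monotone Variational Inequality (VI).
Alizadeh, Farsi and Jalilzadeh bound the expected gap of the averaged iterates by
$\mathcal O(\log T/\sqrt T)$. We prove this rate with a single recursion, which
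measures the distance from the iterate to the conditional mean of the worst test
point. The argument needs no lemma, no decomposition into mean and noise, and no
variance estimate. The same recursion gives the rate almost surely, and the
averages converge to an equilibrium. Two examples show that monotonicity has to be
required of the full VI operator, and that the unaveraged iterates can diverge with
probability one.
\end{abstract}

\section{INTRODUCTION}

Players in a noncooperative game often have a list of possible scenarios but no
reliable probabilities for them. A cautious player then evaluates each strategy
under the least favorable distribution that it considers plausible. With $n$ players
and $m$ scenarios, player $i$ faces the problem
\begin{equation}\label{DRNE}\tag{DRNE}
\min_{x_i\in K_i}\ \max_{p_i\in P_i}\ L_i(x_i,x_{-i},p_i)
\triangleq\sum_{j=1}^m p_{ij}f_{ij}(x_i,x_{-i}).
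\end{equation}
Here $K_i\subseteq\mathbb R^{n_i}$ is the strategy set, $x_{-i}$ lists the opponents'
strategies, $P_i\subseteq\mathbb R^m$ is a set of probability vectors, and $f_{ij}$
is the loss in scenario $j$, which need not be smooth.

The main theorem of Alizadeh, Farsi and Jalilzadeh \cite[Theorem 5]{AFJ} gives the
rate $\mathcal O(\log T/\sqrt T)$ for the expected gap of a mini-batch gradient
descent-ascent method for \eqref{DRNE}. There is one obstacle to proving it. The gap
is a supremum over test points, and the worst test point depends on the entire run,
so unbiasedness of the gradient estimates cannot be used against it.

\medskip\noindent\textbf{Contributions.}
Unbiasedness \emph{can} be used against the conditional mean of that point given the
past. This conditional mean is a bounded martingale, so the expected sum of its
squared displacements is bounded independently of $T$. We use this observation as
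follows.
\begin{enumerate}
\item We prove the rate theorem of \cite{AFJ} for monotone VI operators, with the same
algorithm, step sizes, set-valued gap function and oracle complexity
$\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$. The proof expands one square and sums
the result.
\item By stopping the same recursion, we obtain the rate for all $T$ simultaneously,
and we deduce almost sure convergence of the averages. We also show that the
corresponding assertion for the unaveraged iterates \cite[Theorem 7]{AFJ} is false.
\end{enumerate}
After a discussion of earlier proofs, Section~\ref{sec:vi} recalls the VI and
Section~\ref{sec:pre} lists the assumptions. Section~\ref{sec:alg} states the method
and the theorems, and Section~\ref{sec:ex} contains the two examples.

\subsection{Related Works}

Distributionally robust equilibria of continuous games are studied in \cite{LXYZ},
and VI formulations are given in \cite{PFG,AFJ}. Expected gap bounds for stochastic
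saddle-point problems and monotone VIs are classical \cite{NJLS,JNT}. Our contribution
is the proof, and we claim no improvement in the order of the rate.

\medskip\noindent\textbf{Bounding the expected gap.}
The proofs known to us run the distance recursion for the iterates $z^t$ against a
fixed test point $y$, and write each gradient estimate as its mean plus an error
$w^t$. With step sizes $\lambda_t$, this leaves the remainder
\begin{equation}\label{eq:rem}
\E\Big[\sup_y\sum_t\lambda_t\ip{w^t}{y-z^t}\Big],
\end{equation}
which requires a second argument. The ``ghost iterate'' method of \cite{NJLS,JNT} runs
another gradient scheme, driven by the errors, and telescopes a second recursion. It
is used in \cite{AFJ} through a lemma from \cite{AJY}, and by Neu and Okolo \cite{NO},
who record a bound of the same form as \eqref{eq:main} for data-dependent test points.
The shortest alternative we know splits \eqref{eq:rem} into two sums by recentering at
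a fixed point. One sum has mean zero. The other is controlled by the Cauchy--Schwarz
or Young inequality and a variance computation for $\sum_t\lambda_tw^t$. For estimates
of this type, see \cite[Theorem 2.5]{BGBL} and \cite[Proposition 2.11]{YL}. In our
proof, neither $w^t$ nor the remainder \eqref{eq:rem} appears. We keep the
orthogonality of martingale increments, but apply it to the test point.

The ingredients have precedents in online learning. Gradient descent is compared with
a moving point in Zinkevich's analysis of dynamic regret \cite{Zin}. Following the
posterior of the best action in hindsight, and bounding its total movement, is a
standard device in Bayesian regret analysis \cite{RVR,LS}. We have not seen these
ideas combined to bound the expected gap of a stochastic VI method.

\medskip\noindent\textbf{Almost sure convergence.}
Convergence of weighted averages for monotone operators goes back to Bruck
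\cite{Bruck} and Passty \cite{Passty}, and Bianchi \cite{Bianchi} gives a stochastic
version. We follow their argument to show that the averages have only one cluster
point. It is also well known that unaveraged descent-ascent can cycle in bilinear
games; see \cite{MLZ}. Example~\ref{ex:cycle} verifies this for the particular
sampling scheme, projections and step sizes of \cite{AFJ}.

\section{Variational Inequality Reformulation of DRNE}\label{sec:vi}

Let $K=\prod_iK_i$, $P=\prod_iP_i$ and $Z=K\times P$. A point $z^*=(x^*,p^*)\in Z$
\emph{solves} \eqref{DRNE} if, for each $i$, the pair $(x_i^*,p_i^*)$ is a saddle point
of $L_i(\cdot,x_{-i}^*,\cdot)$ on $K_i\times P_i$. As in \cite{AFJ}, the first-order
conditions of these $n$ problems are collected in the set-valued operator
$F=F_1\times F_2$, where
\[
F_1(x,p)\triangleq\prod_{i=1}^n\Big(\sum_{j=1}^m p_{ij}\,\partial_{x_i}f_{ij}(x)\Big),
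\qquad
F_2(x,p)\triangleq\big\{[-f_{ij}(x)]_{i,j}\big\}.
\]

\noindent\textbf{Gap Function.}
The accuracy of a point $z\in Z$ is measured by
\[
\Gap(z)\triangleq\sup_{y\in Z}\ \sup_{g\in F(y)}\ip{g}{z-y}.
\]
We call $y$ the \emph{test point}. The choice $y=z$ shows that $\Gap\ge0$. As a
supremum of affine functions, $\Gap$ is lower semicontinuous. Its zeros are the
solutions of the Minty VI \cite{Minty}, and we check in Appendix~\ref{app} that they
solve \eqref{DRNE}.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations.}
The norm $\|\cdot\|$ is Euclidean, $\mathcal P_Z$ is the projection onto $Z$, and $D$
is the diameter of $Z$. Logarithms are natural, and $\sum_{t<T}$ runs over
$t=0,\dots,T-1$.

\begin{assumption}\label{as:F}
(i) The sets $K_i$ and $P_i$ are nonempty, convex and compact.
(ii) Each $f_{ij}$ is convex in $x_i$, and $\partial_{x_i}f_{ij}(x)\neq\emptyset$ for
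$x\in K$.
(iii) $F$ is monotone: $\ip{g-g'}{z-z'}\ge0$ whenever $z,z'\in Z$, $g\in F(z)$ and
$g'\in F(z')$.
\end{assumption}

To estimate $F$ at $z=(x,p)$, draw uniformly random subsets $B_1,B_2$ of
$\{1,\dots,m\}$ of sizes $b_1,b_2\ge1$. Choose $h_{ij}\in\partial_{x_i}f_{ij}(x)$ for
$j\in B_1$, and form $G=(G_1,G_2)$ with
\begin{equation}\label{eq:G}
G_1=\Big[\frac m{b_1}\sum_{j\in B_1}p_{ij}h_{ij}\Big]_{i},
\qquad
G_2=\Big[-\frac m{b_2}\,\mathbf 1_{\{j\in B_2\}}\,f_{ij}(x)\Big]_{i,j}.
\end{equation}

\begin{assumption}\label{as:M}
There are constants $M_x,M_p>0$ with $\E\|G_1\|^2\le M_x^2$ and $\E\|G_2\|^2\le M_p^2$,
at every $z\in Z$ and for every choice of subgradients. We write $M^2=M_x^2+M_p^2$.
\end{assumption}

\begin{remark}
Assumption 1(iii) of \cite{AFJ} asks for monotonicity of
$x\mapsto\prod_i\partial_{x_i}f_i(x)$, with the scenario suppressed. It is asserted
there that this makes $F$ monotone, and monotonicity of $F$ is what the proof uses.
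The implication can fail, and the rate theorem then fails with it
(Example~\ref{ex:mono}). We therefore state the hypothesis directly for $F$. The
variance bound and the existence of a solution, both assumed in \cite{AFJ}, are not
used below.
\end{remark}

\section{The Method}\label{sec:alg}

We study the GDA-DRNE algorithm of \cite{AFJ}. The theorems there use the same step
size for $x$ and $p$. Since projection onto a product acts blockwise, all the players'
updates then form a single projected step.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (GDA-DRNE \cite{AFJ}).
Start from $z^0=(x^0,p^0)\in Z$. For $t=0,1,\dots$, draw new batches independently of
the past, form the estimate $G^t$ at $z^t$ by \eqref{eq:G}, and set
\[
z^{t+1}=\mathcal P_Z(z^t-\lambda_tG^t).
\]}}
\end{center}

The subgradients may be chosen by any rule that depends on the batches drawn so far.
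(For a randomized rule, condition on its seed.) Let $\F_t$ be generated by the batches
drawn before iteration $t$. Each $\F_t$ is finite, so no question of measurability or
integrability arises over a finite horizon. We have
\begin{equation}\label{eq:oracle}
g^t\triangleq\E[G^t\mid\F_t]\in F(z^t),\qquad \E[\|G^t\|^2\mid\F_t]\le M^2.
\end{equation}
The inclusion holds because each $j$ lies in $B_\ell$ with probability $b_\ell/m$ and
subdifferentials are convex. The inequality is Assumption~\ref{as:M}.

\subsection{Convergence Analysis}

Set $\Lambda_T\triangleq\sum_{t<T}\lambda_t$ and
$\bar z^T=(\bar x^T,\bar p^T)\triangleq\Lambda_T^{-1}\sum_{t<T}\lambda_tz^t$. The two
theorems below are proved in Appendix~\ref{app}.

\begin{theorem}[Convergence rate]\label{th:rate}
Under Assumptions \ref{as:F} and \ref{as:M}, for all positive step sizes and all
$T\ge1$,
\begin{equation}\label{eq:main}
\E\big[\Gap(\bar z^T)\big]\le\frac{D^2+M^2\sum_{t<T}\lambda_t^2}{\Lambda_T}.
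\end{equation}
In particular, for $\lambda_t=\frac1{\sqrt{t+1}\,\log(t+2)}$ and $C\triangleq D^2+4M^2$,
\begin{equation}\label{eq:rate}
\E\Big[\sup_{y\in Z}\ \sup_{g\in F(y)}\ip{g}{\bar z^T-y}\Big]
\le\frac{C\log(T+1)}{\sqrt T},
\end{equation}
and $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ oracle calls bring the expected gap
below $\epsilon$.
\end{theorem}

\begin{remark}
The proof uses only \eqref{eq:oracle}, monotonicity, and the convexity and compactness
of $Z$. It therefore also covers a set-valued $F_2$, as envisaged in
\cite[Remark 6]{AFJ}.
\end{remark}

The expected bound has the following pathwise counterpart.

\begin{theorem}[Almost sure convergence]\label{th:as}
Let Assumptions \ref{as:F} and \ref{as:M} hold, and let
$\lambda_t=\frac1{\sqrt{t+1}\,\log(t+2)}$. For each $\eta\in(0,1)$, with probability at
least $1-\eta$,
\begin{equation}\label{eq:path}
\Gap(\bar z^T)\le\frac{C\log(T+1)}{\eta\sqrt T}\qquad\text{for all }T\ge1.
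\end{equation}
Moreover, with probability one, $\bar z^T$ converges to a solution of \eqref{DRNE}.
\end{theorem}

\section{Examples}\label{sec:ex}

In both examples $m=2$, $b_1=b_2=1$, every $K_i$ is $[-1,1]$, and every $P_i$ is the
full simplex. The losses are linear, so their gradients are constant and the estimates
\eqref{eq:G} are bounded. Both games have a solution. Hence Assumptions 1--3 of
\cite{AFJ} hold as they are written.

\begin{example}[Monotonicity in $x$ is not enough]\label{ex:mono}
Take $n=2$, $f_{11}(x)=x_2$, $f_{12}(x)=-x_2$ and $f_{21}=f_{22}=0$. All the
subdifferentials $\partial_{x_i}f_{ij}$ equal $\{0\}$, and every point with $x=0$ is a
solution. Write $s(p)=p_{11}-p_{12}$, which ranges over $[-1,1]$. For every
$(x,p)\in Z$,
\[
\Gap(x,p)=\max_{(x',p')\in Z}x_2'\,\big(s(p')-s(p)\big)=1+|s(p)|\ge1.
\]
So no algorithm can drive this gap to zero.
\end{example}

\begin{example}[Averaging is necessary]\label{ex:cycle}
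Take $n=1$, $f_{11}(x)=x$ and $f_{12}(x)=-x$, with the step sizes of
Theorem~\ref{th:as}. With $s=p_{11}-p_{12}$ we have $L_1=xs$, whose only saddle point
is $x=s=0$. The operator $F=(s,-x,x)$ satisfies $\ip{F(z)-F(z')}{z-z'}=0$, so it is
monotone. We claim that, from any starting point, $z^t$ converges to the solution with
probability zero.

Let $\sigma_t=1$ if $B_1=\{1\}$ at iteration $t$, and $\sigma_t=-1$ otherwise. These
signs are independent and uniform. For either value of $B_2$, the algorithm reads
\[
x^{t+1}=\mathcal P_{[-1,1]}\big(x^t-\lambda_t(s^t+\sigma_t)\big),\qquad
s^{t+1}=\mathcal P_{[-1,1]}\big(s^t+2\lambda_tx^t\big).
\]
Suppose that $(x^t,s^t)\to0$. Then the projections are inactive from some time $N$ on,
and the complex number $\zeta_t=\sqrt2\,x^t+\mathrm i s^t$ satisfies
\[
\zeta_{t+1}=(1+\mathrm i\sqrt2\lambda_t)\zeta_t-\sqrt2\lambda_t\sigma_t
\qquad(t\ge N).
\]
Put $\Pi_t=\prod_{k<t}(1+\mathrm i\sqrt2\lambda_k)$ and
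$c_t=\sqrt2\lambda_t/\Pi_{t+1}$. Since $|\Pi_t|\ge1$, we have $\zeta_t/\Pi_t\to0$.
Dividing the recursion by $\Pi_{t+1}$ and summing gives
\begin{equation}\label{eq:series}
\sum_{t\ge N}c_t\sigma_t=\zeta_N/\Pi_N.
\end{equation}
Now fix $N$ and $r$. The $c_t$ are nonzero and tend to zero, so there are times
$N\le t_1<\dots<t_r$ with $|c_{t_{k+1}}|\le|c_{t_k}|/2$. The $2^r$ sums
$\sum_k\pm c_{t_k}$ are then distinct. Condition on all the other signs, which
determine $\zeta_N$. At most one choice of $\sigma_{t_1},\dots,\sigma_{t_r}$ satisfies
\eqref{eq:series}, so \eqref{eq:series} has probability at most $2^{-r}$. Letting
$r\to\infty$ and taking a union over $N$ proves the claim.

A limit of $z^t$ would also be the limit of $\bar z^T$, so by Theorem~\ref{th:as} the
sequence $z^t$ almost surely has no limit at all. This disproves
\cite[Theorem 7]{AFJ}. The step that fails there is the passage from convergence of
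$\|z^t-z^*\|$ to convergence of $z^t$.
\end{example}

\begin{thebibliography}{99}\small
\bibitem{AFJ} Z. Alizadeh, A. Farsi, and A. Jalilzadeh. Distributionally robust Nash
equilibria via variational inequalities. arXiv:2510.17024, 2025.
\bibitem{AJY} Z. Alizadeh, A. Jalilzadeh, and F. Yousefian. Randomized Lagrangian
stochastic approximation for large-scale constrained stochastic Nash games.
\emph{Optimization Letters}, 18(2):377--401, 2024.
\bibitem{BGBL} A. Beznosikov, E. Gorbunov, H. Berard, and N. Loizou. Stochastic gradient
descent-ascent: Unified theory and new efficient methods. In \emph{AISTATS}, 2023.
\bibitem{Bianchi} P. Bianchi. Ergodic convergence of a stochastic proximal point
algorithm. \emph{SIAM Journal on Optimization}, 26(4):2235--2260, 2016.
\bibitem{Bruck} R. E. Bruck. On the weak convergence of an ergodic iteration for the
solution of variational inequalities for monotone operators in Hilbert space.
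\emph{Journal of Mathematical Analysis and Applications}, 61:159--164, 1977.
\bibitem{JNT} A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities
with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1(1):17--58, 2011.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. An information-theoretic approach to
minimax regret in partial monitoring. In \emph{COLT}, 2019.
\bibitem{LXYZ} Y. Liu, H. Xu, S.-J. S. Yang, and J. Zhang. Distributionally robust
equilibrium for continuous games: Nash and Stackelberg models. \emph{European Journal of
Operational Research}, 265(2):631--643, 2018.
\bibitem{MLZ} P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, and
G. Piliouras. Optimistic mirror descent in saddle-point problems: Going the extra
(gradient) mile. In \emph{ICLR}, 2019.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space.
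\emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic
approximation approach to stochastic programming. \emph{SIAM Journal on Optimization},
19(4):1574--1609, 2009.
\bibitem{NO} G. Neu and N. Okolo. Dealing with unbounded gradients in stochastic
saddle-point optimization. In \emph{ICML}, 2024.
\bibitem{PFG} G. Pantazis, B. Franci, and S. Grammatico. Data-driven Wasserstein
distributionally robust Nash equilibrium problems. arXiv:2312.03573, 2023.
\bibitem{Passty} G. B. Passty. Ergodic convergence to a zero of the sum of monotone
operators in Hilbert space. \emph{Journal of Mathematical Analysis and Applications},
72:383--390, 1979.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson
sampling. \emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.
\bibitem{YL} T. Yoon and N. Loizou. On same-sample and independent-sample stochastic
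extragradient for monotone variational inequalities. arXiv:2608.06182, 2026.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal
gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\noindent\textbf{Proof of Theorem \ref{th:rate}.}
For each outcome of the first $T$ iterations, choose a point $Y\in Z$ that maximizes
the affine function $y\mapsto\sum_{t<T}\lambda_t\ip{g^t}{z^t-y}$. Monotonicity gives
$\ip{g}{z^t-y}\le\ip{g^t}{z^t-y}$ for all $y\in Z$ and $g\in F(y)$, so
\[
\Lambda_T\,\Gap(\bar z^T)\le\sum_{t<T}\lambda_t\ip{g^t}{z^t-Y}.
\]
Let $y^t=\E[Y\mid\F_t]$ and $d^t=y^{t+1}-y^t$. By convexity $y^{t+1}\in Z$, and
projecting onto $Z$ does not increase the distance to this point. Hence
\begin{align*}
\|z^{t+1}-y^{t+1}\|^2
&\le\|(z^t-y^t)-(\lambda_tG^t+d^t)\|^2\\
&\le\|z^t-y^t\|^2-2\ip{\lambda_tG^t+d^t}{z^t-y^t}+2\lambda_t^2\|G^t\|^2+2\|d^t\|^2.
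\end{align*}
Given $\F_t$, the vectors $G^t$, $d^t$ and $Y$ have means $g^t$, $0$ and $y^t$. So
$\ip{\lambda_tG^t+d^t}{z^t-y^t}$ and $\lambda_t\ip{g^t}{z^t-Y}$ have the same
conditional mean, namely $\lambda_t\ip{g^t}{z^t-y^t}$. Taking expectations and summing
over $t<T$, we get
\begin{equation}\label{eq:core}
\begin{aligned}
\E\big[\Lambda_T\,\Gap(\bar z^T)\big]
&\le\tfrac12\|y^0-z^0\|^2+\sum_{t<T}\E\|d^t\|^2+M^2\sum_{t<T}\lambda_t^2\\
&\le\E\|Y-z^0\|^2+M^2\sum_{t<T}\lambda_t^2.
\end{aligned}
\end{equation}
The last step is Pythagoras' theorem: the terms of $Y-z^0=(y^0-z^0)+\sum_{t<T}d^t$ are
orthogonal in $L^2$, because $\E[d^t\mid\F_t]=0$. Since $\|Y-z^0\|\le D$, this proves
\eqref{eq:main}.

The step sizes $\lambda_t=\frac1{\sqrt{t+1}\log(t+2)}$ decrease, so
$\Lambda_T\ge T\lambda_{T-1}=\sqrt T/\log(T+1)$. Also
\[
\sum_{t\ge0}\lambda_t^2\le\frac1{\log^22}+\frac1{2\log^23}
+\int_2^\infty\frac{du}{u\log^2u}<4.
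\]
This gives \eqref{eq:rate}. Its right side is below $\epsilon$ for some
$T=\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$, and each iteration uses $n(b_1+b_2)$
evaluations of losses or subgradients. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:as}.}
\emph{The pathwise rate.} Fix $T\ge1$ and $a>0$. Let $\tau$ be the first
$t\in\{1,\dots,T\}$ with $\Lambda_t\Gap(\bar z^t)>a$, or $\tau=T$ if there is none. The
stopped sequence $z^{\min(t,\tau)}$ obeys the update rule with step sizes
$\lambda_t\mathbf 1_{\{t<\tau\}}$. These are $\F_t$-measurable and at most $\lambda_t$,
so the derivation of \eqref{eq:core} applies to them and yields
$\E[\Lambda_\tau\Gap(\bar z^\tau)]\le C$. As $\Gap\ge0$, Markov's inequality gives
\[
\mathbb P\Big(\max_{1\le t\le T}\Lambda_t\Gap(\bar z^t)>a\Big)\le C/a.
\]
Letting $T\to\infty$ and taking $a=C/\eta$ proves \eqref{eq:path}. Since $\eta$ is
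arbitrary, $\Gap(\bar z^T)\to0$ almost surely. By lower semicontinuity, all cluster
points of $\bar z^T$ then lie in $Z^*\triangleq\{z\in Z:\Gap(z)=0\}$. In particular,
$Z^*$ is nonempty by compactness of $Z$.

\smallskip
\emph{There is only one cluster point.} For $u\in Z^*$ we have $\ip{g^t}{z^t-u}\ge0$,
because $g^t\in F(z^t)$. Therefore
\[
\E[\|z^{t+1}-u\|^2\mid\F_t]\le\E[\|z^t-u-\lambda_tG^t\|^2\mid\F_t]
\le\|z^t-u\|^2+M^2\lambda_t^2.
\]
Thus $\|z^t-u\|^2+M^2\sum_{k\ge t}\lambda_k^2$ is a nonnegative supermartingale, and
$\|z^t-u\|^2$ converges almost surely. Apply this to finitely many points
$u_0,\dots,u_r\in Z^*$ whose affine hull contains $Z^*$. Subtracting the squared
distances shows that, outside a single null set, each $\ip{z^t}{u_k-u_0}$ converges.
Hence $\ip{z^t}{u-v}$ converges for all $u,v\in Z^*$, and so does
$\ip{\bar z^T}{u-v}$, because $\Lambda_T\to\infty$. If $u$ and $v$ are cluster points of
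$\bar z^T$, this forces $\ip{u}{u-v}=\ip{v}{u-v}$, that is, $u=v$. So $\bar z^T$
converges almost surely to a point of $Z^*$.

\smallskip
\emph{Points of $Z^*$ solve \eqref{DRNE}.} This is Minty's argument. Let
$z^*=(x^*,p^*)\in Z^*$ and fix $i$. A test point that differs from $z^*$ only by
replacing $p_i^*$ with $q\in P_i$ gives $L_i(x^*,q)\le L_i(x^*,p_i^*)$. For the other
saddle inequality, let $\varphi=L_i(\cdot,x_{-i}^*,p_i^*)$ and $v\in K_i$. Put
$v_\theta=x_i^*+\theta(v-x_i^*)$, and choose
$h_\theta\in\sum_jp_{ij}^*\,\partial_{x_i}f_{ij}(v_\theta,x_{-i}^*)$, which is a
subgradient of $\varphi$ at $v_\theta$. For $0<\theta<1$, the test point obtained by
replacing $x_i^*$ with $v_\theta$ gives $\ip{h_\theta}{v-x_i^*}\ge0$. Consequently,
\[
\varphi(v)\ge\varphi(v_\theta)+(1-\theta)\ip{h_\theta}{v-x_i^*}
\ge\varphi(v_\theta)\ge\varphi(x_i^*)+\theta\ip{h_0}{v-x_i^*}.
\]
Letting $\theta\to0$ gives $\varphi(v)\ge\varphi(x_i^*)$. \hfill$\square$

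\end{document}
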